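# Optimal surrogate models for diffusion on graphs via small subgraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holomorphy-based guarantees for polynomial surrogates of graph diffusion deteriorate with the final time, the node degrees and the number of parameters. We determine the best approximation rate that is independent of all three. Consider the value at one node of a diffusion on a finite undirected weighted graph, with initial datum in the unit ball of $\ell^2$. Let every edge weight be multiplied by its own measurable function of time, with values in $[1/\Lambda,\Lambda]$. We show that a local algorithm finds fewer than $n$ nodes on which the restricted diffusion reproduces this value up to
$$3\,(\log n/n)^{r},\qquad r=\frac{\Lambda}{1+\Lambda^2},$$
simultaneously for all multipliers, initial data and final times. For every $\Lambda>1$, the exponent $r$ is optimal, in the worst case over graphs, among all surrogates that access the initial datum through $n$ fixed linear measurements. The upper bound extends to odd nonlinear couplings with slopes in $[1/\Lambda,\Lambda]$. For fixed $\Lambda$, it also implies that the response of an unknown graph with $K$ communities can be learned to root mean square error $\varepsilon$ from a number of samples polynomial in $1/\varepsilon$ and logarithmic in $K$.

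**Keywords:** diffusion on graphs · surrogate models · Kolmogorov widths · local algorithms

**Mathematics Subject Classification:** 34B45 · 41A46 · 41A63 · 60J27

## 1 Introduction

Sparse polynomial approximation is a standard way to replace an expensive parametric model by a cheap one [1, 8]. D'Inverno, Ajavon and Brugiapaglia [10] brought it to diffusion on graphs with community structure. They proved that the solution at a node is holomorphic in the diffusion parameters, and derived convergence rates for least squares and compressed sensing. They singled out large graphs and time-dependent diffusivities as the cases where surrogates matter most.

These are also the cases where the guarantees are weakest. The rates in [10] are very fast for a fixed problem, but their constants depend on the number of parameters and grow exponentially with the final time times the norm of the Laplacian. The time profiles of the diffusivities must be fixed before training, and each sample requires a solve on the whole graph. The classical route to dimension-independent constants assumes that the parameters have decaying importance [3, 8]. Edges and communities come with no such ordering.

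A different source of sparsity is spatial. A single diffusion started at a node can be approximated locally [2]. Keeping its $n$ largest entries gives an $\ell^2$ error of order $n^{-1/2}$, and the corresponding query complexity was recently determined in [21]. It is not clear that the same nodes remain relevant when the diffusivities change. Standard stability theorems for heat kernels require geometric hypotheses [4]. On general graphs, a bounded change of weights can drastically alter harmonic measure and mixing times [5, 9, 14].

We therefore ask which rate survives when the graph, the final time and the number of parameters are unrestricted, and only the range of the diffusivities is known.

### 1.1 Main contributions

Let the diffusivities lie in $[1/\Lambda,\Lambda]$, let $\|u_0\|_2\le1$, and set
$$r=\frac{\Lambda}{1+\Lambda^2}.\tag{1}$$

1. We construct a surrogate on fewer than $n$ nodes with error at most $3(\log n/n)^r$ (Theorem 1). It requires no full order solve and reads only the edges incident to the nodes it keeps. The same nodes work for all diffusivities, all initial data and all final times, and for a class of nonlinear couplings.

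2. We prove that $r$ is the exact worst-case exponent of the associated Kolmogorov widths, for every $\Lambda>1$ (Corollary 1 and Theorem 2). Thus no reduced basis, coarse graph or polynomial expansion that uses $n$ fixed linear measurements of $u_0$ has a better uniform exponent. For example, if every weight is known up to a factor of two, the optimal exponent is $2/5$.

3. For an unknown graph with $K$ communities, we show that $\varepsilon^{-2-2/r}\log(2K)$ random samples suffice for root mean square error $\varepsilon$, up to powers of $\log(1/\varepsilon)$ and a constant depending on $\Lambda$ (Theorem 3). The parameters may be arbitrary measurable functions of time, with any distribution. This result concerns samples, not running time.

The upper bound uses the heat flow method for two different elliptic operators, as developed by Carbonaro and Dragičević [6], with a function containing a negative power. The lower bound rests on a network in which a bounded change of weights steers heat to any one of many destinations at the smallest possible cost.

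### 1.2 Outline

Section 2 introduces the model and the subgraph surrogate. Section 3 states the guarantees and proves the approximation bounds. Section 4 proves optimality, and Section 5 lists open problems. Two longer proofs are in the appendices.

## 2 Subgraph surrogates for diffusion on graphs

### 2.1 The diffusion model

Let $G=(V,E)$ be a finite graph with symmetric weights $W_{ij}\ge0$ and weighted Laplacian $L$. The weights do not depend on time unless we say otherwise. As in [10], we consider
$$\dot u_i=\sum_{j\in V}C_{ij}(t)W_{ij}(u_j-u_i),\qquad u(0)=u_0\in\mathbb R^V,\tag{2}$$
and the quantity of interest $u_v(T)$ at a given node $v$.

**Assumption 1 (Bounded contrast).** For some $\Lambda\ge1$, the functions $C_{ij}=C_{ji}$ are measurable and take values in $[1/\Lambda,\Lambda]$.

We call such a $C$ *admissible*. Any range $[c_{\min},c_{\max}]\subset(0,\infty)$ reduces to this one by rescaling $W$, with $\Lambda^2=c_{\max}/c_{\min}$.

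**Example 1 (Communities).** Let $\chi:V\to\{1,\dots,K\}$ assign nodes to communities, and put $C_{ij}(t)=y_{\chi(i)\chi(j)}(t)$. Here $y$ ranges over the set $\mathcal Y$ of symmetric $K\times K$ matrices of measurable functions $[0,T]\to[1/\Lambda,\Lambda]$. This contains the affine model of [10, Example 1] on every parameter range where its diffusivities are bounded away from zero.

### 2.2 Kolmogorov widths

By linearity, $u_v(T)=\langle k^C,u_0\rangle$. The vector $k^C$ is the solution at time $T$ of (2) with initial datum $e_v$ and time-reversed coefficients. Define
$$d_n(G,v,T)=\inf_{\dim \mathcal E\le n}\ \sup_{C\text{ admissible}}\operatorname{dist}_{\ell^2}(k^C,\mathcal E),$$
where $\mathcal E$ ranges over linear subspaces of $\mathbb R^V$.

This quantity bounds the error of every surrogate of the form $\Phi(C,Au_0)$, with $A:\mathbb R^V\to\mathbb R^n$ linear and $\Phi$ arbitrary. Indeed, the surrogate takes the same value at $u_0$ and $-u_0$ when $u_0\in\ker A$. Therefore
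$$\sup_{C,\ \|u_0\|_2\le1}|u_v(T)-\Phi(C,Au_0)|\ \ge\ \sup_C\operatorname{dist}\big(k^C,(\ker A)^\perp\big)\ \ge\ d_n(G,v,T).\tag{3}$$
This class contains Galerkin models of order $n$, coarse graphs with $n$ clusters, and $n$-term polynomial expansions of the vector-valued map $C\mapsto k^C$.

### 2.3 Networks and random walks

The proofs use *networks*, that is, weighted graphs whose nodes carry masses $\mu_i\ge1$. On a network, the left-hand side of (2) is replaced by $\mu_i\dot u_i$. The associated random walk jumps from $i$ to $j$ at rate $C_{ij}W_{ij}/\mu_i$.

We write $p_t(i,j)=(e^{-tL})_{ij}$. We need Stein's maximal inequality, with the constant given by Rota's dilation and Doob's inequality; see [19] and [20, Chapter IV].

**Lemma 1 (Maximal inequality).** For $1<p<\infty$ and $f\in\mathbb R^V$,
$$\Big\|\sup_{t\ge0}|e^{-tL}f|\Big\|_p\le\frac p{p-1}\|f\|_p .$$

### 2.4 Construction of the surrogate

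Given a set $S\ni v$, the *subgraph surrogate* is $z_v(T)$, where
$$\dot z_i=\sum_{j\in V}C_{ij}(t)W_{ij}(z_j-z_i),\quad z_i(0)=u_{0,i}\quad(i\in S),\qquad z_j\equiv0\quad(j\notin S).\tag{4}$$
This system has $|S|$ unknowns. Let $L_S$ denote the principal submatrix of $L$ indexed by $S$.

**Algorithm 1.** Given $n\ge3$, start from $S=\{v\}$ and repeat the following steps.

1. If no edge of positive weight leaves $S$, stop.
2. Solve $L_S\varphi=e_v-\frac1n\mathbf 1$ on $S$, and set $q_i=\sum_{j\in S}W_{ij}\varphi_j$ for $i\notin S$.
3. If $q_i\le1/n$ for all $i\notin S$, stop. Otherwise add to $S$ one node with $q_i>1/n$.

The algorithm is classical. It is Chandrasekaran's method [7] applied to the divisible sandpile of Levine and Peres [15], a process that also appears in local clustering [13]. Our contribution is the error bound for (4) on the resulting set.

**Lemma 2 (Size and cost).** Algorithm 1 returns a set with $|S|<n$, and every vector $\varphi$ it computes is positive. It reads only the $e(S)$ edges incident to the final set and uses $O(n^4+n\,e(S))$ arithmetic operations.

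*Proof.* The set $S$ stays connected. Hence, whenever an edge leaves it, $L_S$ is an irreducible nonsingular M-matrix and has a positive inverse. The first $\varphi$ is positive. If $S'=S\cup\{i\}$ and $\varphi$ is extended by zero, the next solution satisfies
$$\varphi'-\varphi=(q_i-1/n)L_{S'}^{-1}e_i>0.$$
Summing the equations in step 2 gives $|S|/n+\sum_{i\notin S}q_i=1$. A node can therefore be added only when $|S|+1<n$. Each iteration costs $O(n^3+e(S))$. ∎

## 3 Theoretical guarantees

We first state the main upper bound.

**Theorem 1 (Convergence of subgraph surrogates).** *Let $n\ge3$ and let $S$ be the output of Algorithm 1. For every $\Lambda\ge1$, every admissible $C$, every $T>0$ and every $u_0$,*
$$|u_v(T)-z_v(T)|\le3\Big(\frac{\log n}{n}\Big)^{r}\|u_0\|_2 .\tag{5}$$
*The same bound holds if $C_{ij}(t)(u_j-u_i)$ is replaced by $g_{ij}(t,u_j-u_i)$ in (2), and likewise in (4). Here $g_{ij}=g_{ji}$ is measurable in $t$, and each $g_{ij}(t,\cdot)$ is odd with all difference quotients in $[1/\Lambda,\Lambda]$.*

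The exponent comes from the following lemma. It compares solutions of two different equations, without any hypothesis on the geometry.

**Lemma 3 (A monotone quantity).** Consider a network whose weights may be bounded measurable functions of time. Let $u$ solve the diffusion equation with an admissible $C$, and let $h>0$ solve it with $C\equiv1$. Then
$$t\mapsto\sum_i\mu_i\,u_i(t)^2\,h_i(t)^{-2r}$$
is nonincreasing.

*Proof.* Put $b=2r$ and $F(u,h)=u^2h^{-b}$. Summation by parts gives, for almost every $t$,
$$\frac d{dt}\sum_i\mu_iF(u_i,h_i)=-\sum_{\{i,j\}}W_{ij}\big(\nabla F(u_i,h_i)-\nabla F(u_j,h_j)\big)\cdot\big(C_{ij}(u_i-u_j),\,h_i-h_j\big).$$
Fix an edge and write $c=C_{ij}$, $\xi=u_i-u_j$ and $\eta=h_i-h_j$. The scalar product is the average, along the segment from $(u_j,h_j)$ to $(u_i,h_i)$, of
$$D^2F(u,h)\big[(\xi,\eta),(c\xi,\eta)\big]=h^{-b}\big(2c\,\xi^2-2b(1+c)\,\xi\tilde\eta+b(b+1)\,\tilde\eta^2\big),\qquad\tilde\eta=\frac{u\eta}{h}.$$
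This quadratic form is nonnegative when $b(1+c)^2\le2c(b+1)$, that is, when $b\le2c/(1+c^2)$. By (1), this holds for all $c\in[1/\Lambda,\Lambda]$. ∎

Suppose that $u(0)=h(0)=e_v$ and $\mu_v=1$. Apply the lemma to $h+\delta$ and let $\delta\downarrow0$. For every set of nodes $A$, we obtain
$$\sum_{i\in A}u_i(T)^2\le\Big(\max_{i\in A}h_i(T)\Big)^{2r}.\tag{6}$$

*Proof of Theorem 1.* If no edge leaves $S$, the surrogate is exact, so we assume otherwise. We bound the error for $C\equiv1$ (Step 1), represent the general error as a diffusion on a larger network (Step 2), and apply (6) there (Step 3).

**Step 1: the reference error.** Let $p_t^S(v,i)=(e^{-tL_S})_{vi}$ for $i\in S$, and set it to zero for $i\notin S$. We claim that
$$0\le p_T(v,i)-p_T^S(v,i)\le\frac{e\log n}{n}\qquad(i\in V).\tag{7}$$
Let $X$ be the walk with generator $-L$ started at $v$, and let $\theta_S$ be its exit time from $S$. The difference in (7) equals $\mathbb P(X_T=i,\ \theta_S\le T)$.

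We use a local stopping rule in the sense of Lovász and Winkler [16]. Let $\varphi$ be the last vector computed by the algorithm. Run a clock that rings at rate $1/(n\varphi_j)$ while $X$ is at $j\in S$, and let $\theta$ be the minimum of $\theta_S$ and the first ring. The expected occupation times before $\theta$ form the unique solution $\psi$ of
$$\big(L_S+\operatorname{diag}(1/(n\varphi_j))\big)\psi=e_v .$$
Hence $\psi=\varphi$. The law $q$ of $X_\theta$ thus equals $1/n$ on $S$ and agrees with the numbers $q_j$ of the algorithm outside $S$. In particular, $\|q\|_\infty\le1/n$.

Take $s=\log n>1$. The strong Markov property, Hölder's inequality and Lemma 1 with $p=s/(s-1)$ yield
$$\mathbb P(X_T=i,\ \theta\le T)\le\sum_jq_j\sup_{t\ge0}p_t(j,i)\le s\|q\|_s\le s\,n^{-1+1/s}=\frac{e\log n}n .$$
Since $\theta\le\theta_S$, this proves (7).

**Step 2: reflection across the complement of $S$.** We treat the nonlinear equation, which includes the linear one, by the method of images. Take two copies of $G$, with nodes $i^+$ and $i^-$. For each $i\notin S$, identify $i^+$ with $i^-$ and give this node mass $2$. All other masses are $1$, and the weights of parallel edges are added.

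Both $U(i^\pm)=u_i$ and $Z(i^\pm)=\pm z_i$ solve the nonlinear equation on this network. For $Z$, the two fluxes into an identified node cancel because $g_{ij}$ is odd.

The difference $D=U-Z$ solves a linear diffusion equation. Its diffusivities are difference quotients of the $g_{ij}$, taken to be $1$ when the denominator vanishes. They are symmetric by oddness, and therefore admissible. Initially, $D$ vanishes at $i^+$ for $i\in S$, and
$$\mu_{i^-}D_{i^-}(0)=2u_{0,i}\qquad(i\in V).$$

**Step 3: duality.** Let $k$ solve the time-reversed linear equation on the doubled network, with $k(0)=e_{v^+}$. The sum $\sum_a\mu_aD_a(t)k_a(T-t)$ is constant in $t$. Hence
$$u_v(T)-z_v(T)=D_{v^+}(T)=2\sum_{i\in V}k_{i^-}(T)\,u_{0,i}.$$
The solution with $C\equiv1$ and initial datum $e_{v^+}$ is
$$h_{i^\pm}(t)=\tfrac12\big(p_t(v,i)\pm p_t^S(v,i)\big).$$
Apply the Cauchy–Schwarz inequality, then (6) with $A=\{i^-:i\in V\}$, and then (7). This gives
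$$|u_v(T)-z_v(T)|\le2\Big(\frac{e\log n}{2n}\Big)^r\|u_0\|_2 .$$
Finally, $2(e/2)^r\le3$ because $r\le1/2$. ∎

**Remark 1 (Training polynomial surrogates).** For admissible parametrizations, a sample computed from (4) is a sample of the full model with noise bounded by (5). It can therefore be used in [10, Corollaries 2 and 3]. Each full order solve in the offline phase is then replaced by a solve with fewer than $n$ unknowns.

**Remark 2 (Kuramoto oscillators).** Surrogates for the Kuramoto model are proposed as future work in [10]. Theorem 1 covers identical oscillators, $\dot u_i=\sum_jW_{ij}\sin(u_j-u_i)$, when $\|u_0\|_\infty\le\gamma/2$ and $\gamma<\pi/2$. By the maximum principle, all differences in both models stay in $[-\gamma,\gamma]$. Outside this interval we may extend the sine with slope $\cos\gamma$. Rescaling $W$ does not change $S$, so (5) holds with $r=\sqrt{\cos\gamma}/(1+\cos\gamma)$.

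### 3.1 The exact rate for Kolmogorov widths

Lemma 3 also gives a version of Stechkin's inequality in which the support does not depend on the parameter.

**Corollary 1 (A common sparse support).** *Let $1/p=1/2+r$, and allow $W$ to be a bounded measurable function of time. For all $u_0$, $T$ and $n$, there is a set $S$ of at most $n$ nodes such that*
$$\sup_{C\text{ admissible}}\Big(\sum_{i\notin S}u_i(T)^2\Big)^{1/2}\le(n+1)^{-r}\|u_0\|_p .$$
*In particular, $d_n(G,v,T)\le(n+1)^{-r}$.*

*Proof.* Let $h$ solve (2) with $C\equiv1$ and $h_i(0)=|u_{0,i}|^p$. Let $S$ index the $n$ largest entries of $h(T)$. By conservation of mass, $h_i(T)\le\|u_0\|_p^p/(n+1)$ outside $S$. Since $2-2rp=p$, Lemma 3 applied to $h+\delta$, with $\delta\downarrow0$, gives
$$\sum_{i\notin S}u_i(T)^2\le\Big(\frac{\|u_0\|_p^p}{n+1}\Big)^{2r}\|u_0\|_p^p=\frac{\|u_0\|_p^2}{(n+1)^{2r}}.$$
For the last assertion, reverse time and take $u_0=e_v$. ∎

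Arbitrary subspaces cannot improve on this exponent.

**Theorem 2 (Optimality of the exponent).** *Let $\Lambda>1$ and $\delta>0$. There is $c>0$ such that, for every $n\ge1$, some finite weighted graph $G$ and node $v$ satisfy*
$$d_n(G,v,1)\ge c\,n^{-r-\delta}.$$
*This remains true if $C$ is restricted to time-independent diffusivities with values in $\{1/\Lambda,1,\Lambda\}$. Consequently,*
$$\sup_{G,v,T}d_n(G,v,T)=n^{-\Lambda/(1+\Lambda^2)+o(1)}\qquad(n\to\infty).$$

The proof is given in Section 4. By (3), the lower bound applies to all the surrogates described in Section 2.2.

### 3.2 Learning the surrogate from samples

Suppose now that the graph and the initial datum are unknown. In the setting of Example 1, write $f_v(y)=u_v(T)$. We equip $\mathcal Y$ with the $L^1$ topology.

**Theorem 3 (Sample complexity).** *Let $0<\varepsilon\le1/3$ and $n=\lceil\varepsilon^{-1/r}\log(1/\varepsilon)\rceil$. There are a constant $c=c(\Lambda)$ and a finite class $\mathcal F$ of functions on $\mathcal Y$, depending only on $K,\Lambda,T,\varepsilon$, with the following property.*

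*Fix any graph with $K$ communities, any node $v$, any $u_0$ with $\|u_0\|_2\le1$, and any Borel probability measure $\varrho$ on $\mathcal Y$. Let $0<\delta<1$ and draw $y_1,\dots,y_m$ independently from $\varrho$, where*
$$m\ge c\,\varepsilon^{-2}\big(n^2\log(nK)+\log(1/\delta)\big).$$
*With probability at least $1-\delta$, for all data with $|b_i-f_v(y_i)|\le\varepsilon$, every minimizer $\hat f\in\mathcal F$ of $\sum_i(\hat f(y_i)-b_i)^2$ satisfies*
$$\|f_v-\hat f\|_{L^2_\varrho}\le c\,\varepsilon .$$

The proof can be found in Appendix B. We end the section with two remarks on the scope of these results.

**Remark 3 (Vanishing diffusivities).** The interval $[0,1]$ contains ranges of arbitrarily large contrast, and $r\to0$ as $\Lambda\to\infty$. By Theorem 2, the widths admit no algebraic bound that is uniform over graphs when the diffusivities may vanish.

**Remark 4 (One community).** Our lower bound uses a number of parameters that grows with $n$. If $W$ may depend on time, as in Corollary 1, a single scalar function $C_{ij}(t)=y(t)$ suffices. Activate the edges one at a time in a fast cycle, with weights multiplied by $|E|$, and let $y(t)$ be the desired diffusivity of the active edge. By the Lie product formula, the resulting kernels converge to the finitely many kernels used in Theorem 2.

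## 4 Proof of optimality

The construction is built from a network that we call a *router*. It has an entrance $o$ and exits $o_1,\dots,o_M$, together called *ports*.

**Lemma 4 (Routers).** Let $\Lambda>1$ and $\delta>0$. There exist a finite router with integer masses, integers $M\ge2$ and $B\ge1$, numbers $\pi,t_*>0$, and time-independent diffusivities $C^1,\dots,C^M$ with the following properties.

1. Each $C^a$ takes values in $\{1/\Lambda,1,\Lambda\}$ and equals $1$ on all edges at ports.
2. Every exit has mass $B\mu_o$. The total jump rate is $1$ at $o$ and at most $1$ at every exit.
3. Under $C^a$, start the walk with a jump out of $o$. With probability at least $3\pi$, the next port it visits is $o_a$, and this happens within time $t_*$.
4. $\pi/\sqrt B\ge(MB)^{-r-\delta}$.

The lemma is proved in Appendix A. Property 4 expresses the trade-off: a router multiplies the number of possible destination nodes by $MB$, while retaining a fraction $\pi/\sqrt B$ of the $\ell^2$ norm at the chosen exit.

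*Proof of Theorem 2.*

**Step 1: a tree of routers.** Let $H$ be the least integer with $(MB)^H\ge2n$. Build an $M$-ary tree with $H$ generations of routers, identifying each exit in one generation with an entrance in the next. In generation $l=0,\dots,H-1$, multiply all masses and weights by $B^l$. The identified masses agree, and the jump rates are unchanged. There are $M^H$ final exits, which we call leaves, each of mass $B^H\mu_o$.

For each leaf $\lambda$, define $C^\lambda$ by choosing the appropriate $C^a$ in every router on the path to $\lambda$, and the value $1$ elsewhere.

At an entrance, the forward jump rate is $1$ and the total rate is at most $2$. The next jump is therefore forward and occurs within unit time with probability at least $(1-e^{-2})/2>1/3$. By the strong Markov property, the walk from the root under $C^\lambda$ reaches $\lambda$ by time $H(t_*+1)$ with probability at least $\pi^H$.

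Set $T=H(t_*+1)+1$. The jump rate at $\lambda$ is at most $1$, so the expected time spent there before $T$ is at least $\pi^H/2$.

**Step 2: unit masses.** Replace each node $i$ by $\mu_i$ copies of unit mass. Join every copy of $i$ to every copy of $j$ with weight $W_{ij}/(\mu_i\mu_j)$ and the same diffusivity as before. The new walk projects onto the old one, and each jump lands on a uniformly chosen copy.

Let $v$ be a copy of the root and let $\mathcal L$ be the set of copies of leaves. Then $|\mathcal L|=(MB)^H\mu_o\ge2n$. Let $G_i^\lambda$ be the expected time spent at $i\in\mathcal L$ before $T$, starting from $v$, under $C^\lambda$. We have
$$G_i^\lambda\ge\gamma:=\frac{\pi^H}{2B^H\mu_o}\qquad\text{if $i$ is a copy of $\lambda$}.\tag{8}$$

**Step 3: independent signs.** Attach to each $i\in\mathcal L$ a new node $i'$, by an edge of weight
$$w=\frac{\Lambda-1}{10\Lambda^2T}$$
and diffusivity $a_i\in\{1,\Lambda\}$. This completes the graph. For the resulting diffusivity $C$, the entry $k^C_{i'}$ is the probability that the walk from $v$ is at $i'$ at time $T$. It satisfies
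$$e^{-w\Lambda T}\,wa_iG_i^\lambda\le k^C_{i'}\le wa_iG_i^\lambda .\tag{9}$$
For the upper bound, count the expected number of jumps into $i'$. Deleting the sojourns at new nodes leaves the previous walk, run for time at most $T$, so the expected time at $i$ is at most $G_i^\lambda$. For the lower bound, require that $i'$ be the first new node visited and that the walk remain there until $T$.

For a sign vector $\xi\in\{\pm1\}^{\mathcal L}$, let $k^+$ and $k^-$ be the kernels with
$$a_i=\frac{\Lambda+1}2\pm\xi_i\frac{\Lambda-1}2 .$$
The two bounds in (9) differ by at most $w^2\Lambda^2TG_i^\lambda=w(\Lambda-1)G_i^\lambda/10$. Thus
$$k^+_{i'}-k^-_{i'}=w(\Lambda-1)G_i^\lambda(\xi_i+\eta_i),\qquad|\eta_i|\le\tfrac1{10}.$$

**Step 4: the width.** Choose $\lambda$ and $\xi$ independently and uniformly. Put $\gamma_i^2=\mathbb E(G_i^\lambda)^2$, so that $\gamma_i\ge M^{-H/2}\gamma$ by (8). Define $A:\mathbb R^V\to\mathbb R^{\mathcal L}$ by
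$$(Ak)_i=\frac{k_{i'}}{w(\Lambda-1)\gamma_i},\qquad\text{so that}\qquad\|A\|\le\frac{M^{H/2}}{w(\Lambda-1)\gamma}.$$
Then $A(k^+-k^-)=Y+Y'$, where $Y_i=\xi_iG_i^\lambda/\gamma_i$. We have $\mathbb E\,YY^\top=I$ and $\mathbb E\|Y'\|_2^2\le|\mathcal L|/100$.

For every subspace $\mathcal E$ of dimension at most $n\le|\mathcal L|/2$, it follows that
$$2\|A\|\sup_C\operatorname{dist}(k^C,\mathcal E)\ge\big(\mathbb E\operatorname{dist}(Y+Y',A\mathcal E)^2\big)^{1/2}\ge\Big(\frac1{\sqrt2}-\frac1{10}\Big)\sqrt{|\mathcal L|}\ge\frac{\sqrt{|\mathcal L|}}2 .$$
Therefore
$$d_n(G,v,T)\ge\frac{w(\Lambda-1)}{8\sqrt{\mu_o}}\Big(\frac\pi{\sqrt B}\Big)^H\ge\frac{c\,n^{-r-\delta}}{\log(2n)}.$$
The last inequality uses property 4, $(MB)^H\le2nMB$ and $T=O(\log(2n))$. Since $\delta$ is arbitrary, the logarithm can be absorbed. Multiplying all weights by $T$ makes the final time equal to $1$. The asymptotic formula follows from Corollary 1. ∎

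## 5 Conclusion

For diffusivities of bounded contrast and initial data in $\ell^2$, the response at a node can be approximated at the rate $n^{-\Lambda/(1+\Lambda^2)}$, up to a logarithm, on every finite undirected weighted graph. The exponent is optimal in the worst case among surrogates using $n$ linear measurements of the initial datum. It is attained by a subgraph that can be found locally.

Several questions remain open.

- The lower bound concerns surrogates that serve all initial data. A surrogate tailored to one datum may converge faster.
- We do not claim that the exponent in Theorem 3 is optimal, and we do not give an efficient algorithm for its least squares problem.
- We have not determined the best rate for a fixed number of communities and time-independent $W$.
- Lemma 3 uses the symmetry of the weights, so directed graphs require a different argument.

## Appendix A: Proof of Lemma 4

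We choose three large parameters, in the order $t_*$, $R$, $N$.

**Step 1: the interior of the router.** Put $s=\sqrt{2/N}$. The interior nodes are the pairs
$$(x,l)\in\{\pm1\}^N\times\{-N,\dots,N\},$$
and $(x,l)$ has mass $\mu_l=\lceil Ne^{s^2l^2}\rceil$. Join $(x,l)$ to $(x',l+1)$ with weight $\sqrt{\mu_l\mu_{l+1}}$ whenever $x$ and $x'$ differ in exactly one coordinate.

For $\omega\in\{\pm1\}^N$, let $C^\omega$ equal $\Lambda$ on such an edge if $\langle x',\omega\rangle>\langle x,\omega\rangle$, and $1/\Lambda$ otherwise. Introduce the coordinates
$$\sigma=sl,\qquad\tau=\frac{\langle x,\omega\rangle}{\sqrt{2N}} .$$
Let $I_0$ be the set of nodes with $0\le\sigma\le1$. Start the interior walk from the masses on $I_0$, normalized to a probability.

For $b\in\{\pm1\}$, exactly $s^{-2}(1-bs\tau)$ coordinate flips change $\tau$ by $bs$. Hence $(\sigma,\tau)$ is a Markov chain under $C^\omega$. For $a,b\in\{\pm1\}$, it jumps by $(as,bs)$ at rate
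$$\Lambda^{ab}s^{-2}(1-bs\tau)\sqrt{\mu_{l+a}/\mu_l}=\Lambda^{ab}s^{-2}\big(1+as\sigma-bs\tau+O(s^2)\big),\tag{10}$$
uniformly on bounded sets as $N\to\infty$.

**Step 2: a Gaussian limit.** By (10), the infinitesimal mean and variance of $\sigma+\tau$ converge to $4\Lambda(\sigma-\tau)$ and $8\Lambda$. Those of $\sigma-\tau$ converge to $4(\sigma+\tau)/\Lambda$ and $8/\Lambda$. The two variables never jump together.

The initial laws also converge. In the limit, $\sigma$ has density proportional to $e^{\sigma^2}$ on $[0,1]$, and $\tau$ is an independent centered Gaussian of variance $1/2$.

We apply the standard diffusion approximation [11, Chapter 7, Theorem 4.1]. It gives convergence in law when the initial laws converge, the jump sizes tend to zero, and the infinitesimal means and covariances converge locally uniformly to continuous coefficients with a well-posed martingale problem. Here the limit is a linear equation. In the coordinates
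$$\alpha=\frac12\Big(\frac{\sigma+\tau}{\sqrt\Lambda}+\sqrt\Lambda(\sigma-\tau)\Big),\qquad\beta=\frac12\Big(\frac{\sigma+\tau}{\sqrt\Lambda}-\sqrt\Lambda(\sigma-\tau)\Big),$$
it reads
$$d\alpha=4\alpha\,dt+2\,dB_1,\qquad d\beta=-4\beta\,dt+2\,dB_2,$$
with independent Brownian motions. Given the initial point, $\alpha_t$ and $\beta_t$ are independent Gaussians with variances $(e^{8t}-1)/2$ and $(1-e^{-8t})/2$.

Set $\tau_0=(\Lambda^2-1)/(\Lambda^2+1)$. The point $(\sigma,\tau)=(1,\tau_0)$ has coordinates
$$\alpha_*=r(\Lambda^{1/2}+\Lambda^{-1/2}),\qquad\beta_*=r(\Lambda^{1/2}-\Lambda^{-1/2}).$$
A direct computation gives
$$\tau_0^2=1-4r^2,\qquad\beta_*^2=r-2r^2.\tag{11}$$

For $R\ge1$, consider the open box $O_R=(R,R+1)\times(R\tau_0,R\tau_0+1)$ in the $(\sigma,\tau)$ plane. For initial points in $[0,1]\times[-1,1]$ and times $t\in[t_*-1,t_*]$, the limiting density on $O_R$ is at least
$$\exp\Big(-R^2\Big[\frac{\alpha_*^2}{e^{8t}-1}+\frac{\beta_*^2}{1-e^{-8t}}\Big]-c(t_*,\Lambda)R\Big).$$
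Fix $t_*\ge2$ so that the bracket is at most $\beta_*^2+\delta/4$ at all these times. The set $[0,1]\times[-1,1]$ has positive limiting initial probability, independent of $R$. The portmanteau theorem and Fatou's lemma then show that, for all large $R$ and all $N$ large enough depending on $R$,
$$\mathbb E\int_0^{t_*}\mathbf 1\{(\sigma_t,\tau_t)\in O_R\}\,dt\ge\nu:=\exp\big(-R^2(r-2r^2+\delta/2)\big).\tag{12}$$

**Step 3: disjoint exit regions.** We use a greedy packing, as in Feinstein's coding argument [12]. Let
$$A_\omega=\{x:\langle x,\omega\rangle>R\tau_0\sqrt{2N}\}.$$
Hoeffding's inequality gives $|A_\omega|\le2^Ne^{-R^2\tau_0^2}$.

For $x\in A_\omega$, let $\nu_\omega(x)$ be the expected time before $t_*$ that the interior walk under $C^\omega$ spends at nodes $(x,l)$ with $R<sl<R+1$. Put $\nu_\omega(x)=0$ for other $x$. By (12), the measure $\nu_\omega$ has total mass at least $\nu$.

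Coordinatewise multiplication by $\omega$ preserves the interior network and the initial law. Thus $\nu_\omega(x)=\nu_{\mathbf 1}(\omega\odot x)$. For every subset $U$ of the cube, the average of $\nu_\omega(U)$ over $\omega$ is therefore at least $\nu|U|/2^N$.

Let $M=\lfloor e^{R^2\tau_0^2}/2\rfloor$, and choose $\omega_1,\dots,\omega_M$ successively. At stage $a$, the complement $U_a$ of the earlier sets $A_{\omega_1},\dots,A_{\omega_{a-1}}$ contains at least half of the cube. We can thus choose $\omega_a$ with $\nu_{\omega_a}(U_a)\ge\nu/2$. Define
$$I_a=\{(x,l):x\in U_a\cap A_{\omega_a},\ R<sl<R+1\}.$$
The sets $I_0,\dots,I_M$ are disjoint. Each $I_a$ involves no more values of $l$ than $I_0$, so their total masses satisfy
$$\frac{\mu(I_a)}{\mu(I_0)}\le B:=\Big\lceil2e^{(R+1)^2-R^2\tau_0^2}\Big\rceil .$$

**Step 4: the ports.** Give $o$ mass $\mu(I_0)$ and each $o_a$ mass $B\mu(I_0)$. Join every $i\in I_0$ to $o$, and every $i\in I_a$ to $o_a$, by an edge of weight $\mu_i$ and diffusivity $1$. Let $C^a=C^{\omega_a}$ on interior edges. Properties 1 and 2 follow.

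A jump out of $o$ has the initial law used in Step 1. Every interior node jumps to a port at rate at most $1$, and the nodes of $I_a$ jump to $o_a$ at rate exactly $1$. Hence property 3 holds with $3\pi=e^{-t_*}\nu/2$.

Finally, (11) gives, as $R\to\infty$,
$$\log(MB)=R^2+O(R),\qquad\log B=4r^2R^2+O(R),$$
and therefore
$$\log\frac\pi{\sqrt B}=-(r-2r^2+\delta/2)R^2-2r^2R^2+O(R)=-(r+\delta/2)R^2+O(R).$$
For large $R$, we obtain $M\ge2$ and property 4. ∎

## Appendix B: Proof of Theorem 3

Rescale time so that $T=1$. All constants $c$ depend only on $\Lambda$.

By Theorem 1, $f_v$ is uniformly within $c\varepsilon$ of a model (4) with fewer than $n$ nodes. Merge all outside nodes into one *ground* node, held at zero. The model then has at most $n^2$ edges. The diffusivity of the edge from $i$ to the ground is a fixed convex combination of the functions $y_{\chi(i)l}$, $1\le l\le K$.

Consider two such models with the same initial datum, of norm at most $1$. Let $a_e(t)$ and $a'_e(t)$ be their products of weight and diffusivity, and let $\nabla_e$ denote the difference across an edge. Differentiating $\|z\|_2^2$ and $\|z-z'\|_2^2$, and using Young's inequality, gives
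$$\int_0^1\sum_ea_e|\nabla_ez|^2dt\le\frac12,\qquad\|z(1)-z'(1)\|_2^2\le\frac12\int_0^1\sum_e\frac{(a_e-a_e')^2}{a_e'}|\nabla_ez|^2dt.\tag{13}$$

**Step 1: bounding the weights.** Put $\Gamma=2\Lambda^2n^3/\varepsilon^2$. For some $j\in\{0,\dots,n^2\}$, no weight lies in $(\Gamma^j,\Gamma^{j+1}]$. Call the edges above this gap strong and the others weak. Accordingly, write the equation as $\dot z=-(A_s+A_w)z$.

Let $P$ be the orthogonal projection onto the vectors that are constant along strong edges, with value zero at the ground. Put $Q=I-P$. Bounding the weak degrees, and applying the Cauchy–Schwarz inequality along strong paths, gives
$$\|A_w\|\le\lambda_w:=2\Lambda n\Gamma^j,\qquad A_sP=0,\qquad A_s\succeq\lambda_sQ,\quad\lambda_s:=\frac{\Gamma^{j+1}}{\Lambda n^2}.$$
Note that $\lambda_w/\lambda_s=\varepsilon^2$. Duhamel's formula and the first inequality in (13) yield
$$\|Qz(1)\|_2\le e^{-\lambda_s}+\frac{\lambda_w}{\lambda_s}\le2\varepsilon^2,\qquad\int_0^1\|Qz\|_2^2\,dt\le\frac1{2\lambda_s}.$$

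Let $\zeta$ solve $\dot\zeta=-PA_w\zeta$ with $\zeta(0)=Pz(0)$. Then $\eta=Pz-\zeta$ satisfies $\dot\eta=-PA_w(\eta+Qz)$, so
$$\frac d{dt}\|\eta\|_2^2\le\frac12\langle A_wQz,Qz\rangle\le\frac{\lambda_w}2\|Qz\|_2^2 .$$
It follows that $\|\eta(1)\|_2\le\varepsilon/2$, and hence $\|z(1)-\zeta(1)\|_2\le2\varepsilon$.

The same estimate holds, with the same $\zeta$, after all strong weights are replaced by $\Gamma^{j+1}$. This replacement therefore changes the output by at most $4\varepsilon$. All weights are now at most $\Gamma^{n^2+1}$.

**Step 2: rounding.** Delete the edges of weight below $\varepsilon/n$. This changes the generator, and hence the output, by at most $2\Lambda\varepsilon$. Round the remaining weights to integer powers of $1+\varepsilon$, which costs $c\varepsilon$ by (13). Round the initial values toward zero to multiples of $\varepsilon/n$, which costs at most $\varepsilon$.

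**Step 3: sparsifying the ground edges.** We use Maurey's empirical method [18]. Replace the convex combination on each ground edge by the average of $J=\lceil\varepsilon^{-2}\rceil\le n$ of its terms, drawn independently according to its coefficients.

For each $y$ and $t$, the mean square change of this diffusivity is at most $\Lambda^2/J$. Apply (13), with $z$ the solution before the replacement. The expected squared change of the output is at most $\Lambda^4/(4J)$. After integration in $y$, some choice of the draws has $L^2_\varrho$ error at most $c\varepsilon$.

**Step 4: least squares.** Let $\mathcal F$ consist of the outputs of all models of the resulting form, with initial datum of norm at most $1$. Such a model is specified by its number of nodes, at most $n+nJ$ community labels, and at most $n^2+n$ rounded numbers. Each number has at most $n^c$ possible values. Thus
$$\log|\mathcal F|\le c\,n^2\log(nK),$$
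and some $f^*\in\mathcal F$ satisfies $\|f_v-f^*\|_{L^2_\varrho}\le c\varepsilon$.

The function $f_v$ and all members of $\mathcal F$ are bounded by $1$. Write $\|f\|_m^2=m^{-1}\sum_if(y_i)^2$. By Bernstein's inequality [17] and a union bound, the assumption on $m$ ensures that, with probability at least $1-\delta$,
$$\Big|\|f-f_v\|_m^2-\|f-f_v\|_{L^2_\varrho}^2\Big|\le\frac12\|f-f_v\|_{L^2_\varrho}^2+\varepsilon^2\qquad\text{for all }f\in\mathcal F.$$
Minimality of $\hat f$ gives $\|\hat f-f_v\|_m\le\|f^*-f_v\|_m+2\varepsilon$. Applying the displayed bound to $f^*$ and to $\hat f$ yields $\|\hat f-f_v\|_{L^2_\varrho}\le c\varepsilon$. ∎
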